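# OPTIMUM KERNELS IN SEVERAL VARIABLES: A SHARP THRESHOLD, AND THE BEST RATES OF LOCAL POLYNOMIAL FITS

Claude

*Autonomous unpublished manuscript*

Symmetric kernels of even order $k\ge4$ in $d\ge2$ variables are studied under the multivariate form of the minimal sign change condition. The mean square error criterion for $\mu$th derivatives has a positive infimum if and only if $(d-1)(k-2)\le4\mu+2$. The spherical Epanechnikov weight is not optimal for any local polynomial fit of odd degree three or more. We also find the best rate, over Hölder balls, of a fit of degree $p\ge1$ with arbitrary nonnegative weights depending on a random design whose density is bounded above and below. This covers values and first partial derivatives at an interior point, and values at a flat boundary. The bounds agree up to constants, except for a logarithmic gap at two pairs $(d,p)$.

*AMS subject classification.* Primary 62G08; secondary 62G05, 62G20.
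*Key words and phrases.* Choice of kernels, local polynomial regression, sign changes, saturation, estimation of modes.

## 1. Introduction: side conditions for multivariate kernels.

Let $k$ be even. A kernel of order $k$ is a bounded function $K$ on $\mathbb R^d$ with compact support such that $K(-x)=K(x)$, $\int K=1$, and $\int Kx^\alpha=0$ for $0<|\alpha|<k$. For an integer $\mu\ge0$ put

$$V_\mu(K)=\int|\nabla^\mu K|^2,\qquad B(K)=\sup_Q\Big|\int KQ\Big| .$$

Here $\nabla^\mu K$ is the full tensor of $\mu$th weak derivatives, with $V_\mu=\infty$ if these are not in $L^2$. The supremum is over homogeneous polynomials of degree $k$ with $|Q(x)|\le|x|^k$.

The $\mu$th derivatives of a kernel estimate with bandwidth $b$ have asymptotic variance proportional to $V_\mu/(nb^{d+2\mu})$. Their leading bias is bounded by a multiple of $b^kB$. Optimizing over $b$ leaves a power of the scale invariant criterion

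$$T_\mu(K)=V_\mu(K)^k\,B(K)^{d+2\mu}. \tag{1.1}$$

For $d=1$, the cases $\mu=0$ and $\mu=1$ are the criteria for curves and for modes discussed by Müller (1984), the second going back to Eddy (1980). Since their infimum is zero, Müller minimized $V_\mu$ on a fixed support instead.

The other remedy is to restrict the sign of $K$. Epanechnikov (1969) required $K\ge0$ for $k=2$. Gasser, Müller and Mammitzsch (1985) allowed $k-2$ sign changes, and Granovsky and Müller (1989, 1991) established the optimal kernels for every order.

This restriction has a statistical meaning. A local least squares fit of degree $p$ with weight $w\ge0$ has the equivalent kernel $wP$, where $P$ belongs to the space $\Pi_p$ of polynomials of degree at most $p$ (Müller, 1987; see also Sidorenko and Riedel, 2018). If $w$ is even and the degree is $k-1$, then $P$ is even and lies in $\Pi_{k-2}$. The corresponding class in $d$ variables is

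$$\mathcal K_k=\{K\text{ of order }k:\ KP\ge0\text{ for some even }P\in\Pi_{k-2},\ P\ne0\}. \tag{1.2}$$

The asymptotic error of the fit is governed by $T_0$ of its equivalent kernel (Ruppert and Wand, 1994; Masry, 1996). Fan et al. (1997) showed that the Epanechnikov weight is optimal among symmetric weights in one variable, and treated multivariate local linear fits. Yamasaki and Tanaka (2023) studied higher orders for modes, for radial and product kernels. To our knowledge the problem for $d\ge2$ and $k\ge4$, without such a restriction on the shape, has remained open. Theorem 3.2 shows that in this range

$$\inf_{K\in\mathcal K_k}T_\mu(K)>0\quad\Longleftrightarrow\quad(d-1)(k-2)\le4\mu+2 . \tag{1.3}$$

A zero infimum suggests that the weight affects the rate of convergence, whereas in the classical theory the degree limits the rate and the weight is chosen to improve a constant. We therefore ask for the best rate that a fit of given degree can achieve. Let

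$$Y_i=g(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the design. The $X_i$ are i.i.d. on $D$ with a density $f$ satisfying $0<f_0\le f\le f_1$. We consider two cases.

- *Interior:* $D=[-1,1]^d$, and the target is $\Lambda g=g(0)$ (order $\nu=0$) or $\Lambda g=\partial_dg(0)$ (order $\nu=1$).
- *Boundary:* $D=[0,1]\times[-1,1]^{d-1}$, and $\Lambda g=g(0)$ (order $\nu=0$).

For $s>\nu$, let $\|g\|_s$ be the Hölder norm on $D$. It is the maximum of the sup norms of the derivatives of order at most $N=\lceil s\rceil-1$ and of the $(s-N)$-Hölder constants of those of order $N$. Let $\hat Q$ minimize $\sum w_i(Y_i-Q(X_i))^2$ over $Q\in\Pi_p$, and define

$$R_n=\inf_{w_1,\dots,w_n\ge0}\ \sup_{\|g\|_s\le1}E\big[(\Lambda\hat Q-\Lambda g)^2\mid X_1,\dots,X_n\big]. \tag{1.4}$$

The infimum is over all weights for which $\hat Q$ is unique. They may depend on the design in any way, but not on the responses. Put

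$$\gamma(t)=\max\Big\{1,\frac{t-2}{p}\Big\}\ \text{ (interior)},\qquad \gamma(t)=\max\Big\{1,\frac{t-2}{p},\frac t{p+1}\Big\}\ \text{ (boundary)},$$

$$\rho(t)=\frac{2(t-\nu)}{2t+d-1+\gamma(t)},\qquad \rho=\max_{\nu<t\le s}\rho(t). \tag{1.5}$$

Theorem 4.2 shows, for $d\ge2$ and $p\ge1$, that $R_n$ has order $n^{-\rho}$. A logarithmic gap remains if $\nu=0$ and $(d-1)p=2$. When $\gamma(s)=1$, this is the minimax rate of Stone (1980). For $d\ge3$ the exponent tends to $2p/(2p+1)$ as $s\to\infty$. Thus a local linear fit with nonnegative weights can come arbitrarily close to the exponent $2/3$ in any such dimension, if $g$ is smooth enough.

The closest earlier result on rates known to us is that of Choi and Hall (1998), who gained one order of bias in univariate local linear regression by shifting the window. That effect corresponds to the interior range $t\le p+2$ in (1.5). Univariate boundary weights were optimized by Cheng, Fan and Marron (1997).

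The further gains found here need more than one variable. If $P$ depends only on $x_1$, then both signs of $wP$ are available above every point $x'=(x_2,\dots,x_d)$. A nonnegative weight can then imitate a kernel of arbitrarily high order in $x'$. The best windows are thin in one direction and wide in the others, although the smoothness of $g$ is the same in all directions.

Section 2 constructs these weights. Sections 3 and 4 prove the threshold and the rates. The letters $c,C$ denote positive constants which may change from line to line.

## 2. Kernels with prescribed signs and moments.

We begin with the standard description of the equivalent kernel.

**LEMMA 2.1.** *Let $\xi$ be a finite measure with compact support and let $w\ge0$ be bounded. Suppose that $\int QQ'w\,d\xi$ is an inner product on $\Pi_p$. For each linear functional $L$ on $\Pi_p$ there is a unique $P\in\Pi_p$ with $\int QPw\,d\xi=LQ$ for all $Q\in\Pi_p$. If $\hat Q$ minimizes $\int(y-Q)^2w\,d\xi$, then $L\hat Q=\int yPw\,d\xi$.*

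PROOF. The first statement is the Riesz representation theorem. The second holds because $y-\hat Q$ is orthogonal to $P$. ∎

Let $d\ge2$ and $p\ge1$, fix an integer $M\ge p+2$, and write $u=(u_1,u')$. Let $\mathcal V\supset\Pi_p$ be spanned by the monomials $u_1^j(u')^\alpha$ with

- $j<p$ and $j+|\alpha|\le M$; or
- $j=p$ and $|\alpha|\le1$; or
- $j=p+1$ and $\alpha=0$, in the interior case only.

Let $P=P(u_1)$ have degree $p$, with $p$ simple zeros in the interior of the first side of $D$. For $\nu=0$, take $P(0)>0$ and $LQ=Q(0)$. For $\nu=1$, take $P(0)=0$, $P'(0)>0$ and $LQ=(\partial_1+\partial_d)Q(0)$. We look for $w\ge0$ such that

$$\int QPw\,d\xi=LQ\qquad\text{for all }Q\in\mathcal V. \tag{2.1}$$

**LEMMA 2.2.** *If $Q\in\mathcal V$, $Q\ne0$, and $PQ\ge0$ on $D$, then $LQ>0$.*

PROOF. Since $P$ changes sign at each of its zeros, $Q$ vanishes on the corresponding $p$ hyperplanes. Division in the variable $u_1$ gives $Q=P\psi$, where $\psi\ge0$ on $D$.

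Monomials with $j<p$ contribute nothing to the quotient. Hence $\psi$ is affine, and in the boundary case it does not depend on $u_1$. In both cases $\psi\ne0$ implies $\psi(0)>0$. Finally, $LQ$ equals $P(0)\psi(0)$ for $\nu=0$ and $P'(0)\psi(0)$ for $\nu=1$. ∎

The weights are obtained by exponential tilting, as in survey calibration (Deville and Särndal, 1992).

**LEMMA 2.3.** *There is a partition of $D$ into finitely many boxes with the following property. If a measure $\xi$ on $D$ gives each box a mass in $[c_1,c_2]\subset(0,\infty)$, then (2.1) has a solution $w=\exp(PQ_\xi)$ with $Q_\xi\in\mathcal V$. It satisfies $w\le C$ on $D$, where $C$ depends on $\xi$ only through $c_1,c_2$.*

PROOF. Fix a norm on $\mathcal V$. By Lemma 2.2 applied to $-Q$, and by compactness, there is $\eta>0$ such that

$$\max\{\max_DPQ,\,-LQ\}\ge2\eta\qquad\text{whenever }\|Q\|=1 .$$

Choose the boxes so that all these functions $PQ$ oscillate by at most $\eta$ on each box. Put $F(Q)=\int e^{PQ}d\xi-LQ$. For $\|Q\|=1$ and $r>0$,

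$$F(rQ)\ge\min\{c_1e^{\eta r}-r\|L\|,\ 2\eta r\}.$$

Since $F(0)=\xi(D)$ is bounded, $F$ has a minimizer $Q_\xi$ whose norm is bounded in terms of $c_1,c_2$. The vanishing of the derivative at $Q_\xi$ is (2.1). ∎

Apply the lemma to $d\xi=\chi\,du$, where $\chi\in C^\infty(\mathbb R^d)$ is positive exactly on the interior of $D$. Then $\chi e^{PQ_\xi}$ is a $C^\infty$ weight with compact support that solves (2.1) for Lebesgue measure. In the interior case with $\nu=0$ and $P$ even, its even part is also a solution.

For linear and quadratic fits the weight can be taken unimodal. It then consists of a narrow core on a low, wide pedestal.

**LEMMA 2.4.** *In the interior case with $\nu=0$ and $p\in\{1,2\}$, there are $P\in\Pi_p$ and a continuous $w\ge0$ on $\mathbb R^d$, with compact support and convex upper level sets, that satisfy (2.1) for Lebesgue measure.*

PROOF. For $p=1$, let $z=5^{-1/2}$, $a(u)=c(1-(u-z)^2)_+$ and $P(u)=2z-u$. For $p=2$, let $a(u)=c(1-u^2)_+$ and $P(u)=3/7-u^2$. For the appropriate $c>0$, direct integration gives

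$$\int aPu^j\,du=\delta_{j0},\qquad0\le j\le p+1. \tag{2.2}$$

Let $b(u)=\big(1-\tau^{-2}(|u-u_0|-r)_+^2\big)_+$. For $p=1$, take $u_0=2z$, $r=2$, $\tau=1$. For $p=2$, take $u_0=0$, $r=1$, and choose $\tau$ so that $b/\int b$ has variance $3/7$; this is possible because $3/7>1/3$. In both cases $b=1$ on the support of $a$, and $\int bPu^j\,du=0$ for $j<p$.

Smooth functions supported in a given small ball can match any finite list of moments against $P$ times monomials. They can be chosen to depend linearly on these moments. So there is $\tilde a$, differing from $a$ by $O(\eta)$ in $C^2$ on a compact subinterval of $\{a>0\}$, such that $\tilde a+\eta b$ satisfies (2.2). Fix $\eta>0$ so small that $\tilde a$ is concave on its support.

Let $G(u')$ be the probability density proportional to $(1-(|u'|-1)_+^2)_+$, and set

$$w(u)=\tilde a(u_1)G(u')+\lambda^{1-d}\big[\eta b(u_1)G(u'/\lambda)+\phi(u_1,u'/\lambda)\big].$$

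With $\phi=0$, equation (2.1) holds for the monomials of $\mathcal V$ with $|\alpha|\le1$. For the others $j<p$, so the term containing $b$ contributes zero and the error does not depend on $\lambda$.

The contribution of $\phi$ carries the factor $\lambda^{|\alpha|}$. Hence all the equations can be met by a smooth $\phi$ of $C^2$ norm $O(\lambda^{-2})$. We take its support in a fixed closed ball on which $\log(bG)$ has a negative definite Hessian.

For large $\lambda$ the pedestal in brackets is log-concave, and it equals its maximum on the support of the log-concave core $\tilde aG$. Every upper level set of $w$ is therefore an upper level set of the core or of the pedestal. ∎

## 3. The threshold for the variational problem.

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $J\subset\mathbb R^d$ is a convex body, $q\ge1$, and $0\ne Q\in\Pi_q$, then

$$\big|\{x\in J:|Q(x)|\le\tau\sup_J|Q|\}\big|\le4d\,\tau^{1/q}|J|,\qquad\tau>0. \tag{3.1}$$

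**LEMMA 3.1.** *Let $E\subset\mathbb R$ be the $\delta$-neighbourhood of a set of at most $p+1$ points. Every integrable $\phi$ in the Sobolev space $H^\mu(\mathbb R)$ satisfies*

$$\int|\phi|\le C_1\int_{\mathbb R\setminus E}|\phi|+C_1\delta^{\mu+1/2}\|\phi^{(\mu)}\|_2,$$

*where $C_1$ depends only on $p$ and $\mu$.*

PROOF. For $\mu=0$ this is the Cauchy–Schwarz inequality. Otherwise, let $J$ be the interval of length $4(p+1)\delta$ centred at one of the points, and let $Q$ be the Taylor polynomial of $\phi$ of degree $\mu-1$ there. Then $\int_J|\phi-Q|\le C\delta^{\mu+1/2}\|\phi^{(\mu)}\|_2$. Since $|J\setminus E|\ge|J|/2$, (3.1) gives $\int_J|Q|\le C\int_{J\setminus E}|Q|$. Combine these bounds and sum over the points. ∎

**THEOREM 3.2.** *Let $d\ge2$, let $k\ge4$ be even, and let $\mu\ge0$ be an integer.*

(a) *If $(d-1)(k-2)>4\mu+2$, then $V_\mu$ and $B$ can simultaneously be made arbitrarily small in $\mathcal K_k$. This is achieved by the equivalent kernels of a fit of degree $k-1$ with one even $C^\infty$ weight and suitable diagonal bandwidth matrices.*

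(b) *If $(d-1)(k-2)\le4\mu+2$, then $\inf_{\mathcal K_k}T_\mu>0$.*

PROOF. Put $p=k-2$.

(a). Take $P$ even, and take the even smooth weight $w$ described after Lemma 2.3, with $M=k$. Since $\Pi_{k-1}\subset\mathcal V$, Lemma 2.1 shows that $K=wP$ is its equivalent kernel, and $K\in\mathcal K_k$.

Let $H=\operatorname{diag}(\delta,h,\dots,h)$ with $\delta\le h$, and let $K_H(x)=K(H^{-1}x)/\det H$. By (2.1), a moment of $K$ of degree $k$ vanishes unless its monomial contains $u_1^p$. Therefore

$$B(K_H)\le C\delta^ph^2,\qquad V_\mu(K_H)\le C\delta^{-2\mu-1}h^{1-d}.$$

Choose $\delta=h^{-\beta}$ with $2/p<\beta<(d-1)/(2\mu+1)$, and let $h\to\infty$.

(b). *Normalization.* Let $K\in\mathcal K_k$ have $V_\mu(K)<\infty$, and let $P$ be as in (1.2). Write $P_p$ for its homogeneous part of degree $p$. The moment conditions give

$$0<\int|KP|=P(0),\qquad0<\int|KP||x|^2=\int KP_p|x|^2 .$$

In particular $P_p\ne0$ and $B(K)>0$. Rescale $K$ so that $B(K)=1$. Multiply $P$ by a positive constant so that the maximum of $|P_p|$ on the unit sphere is $1$, and rotate so that it is attained at $e_1$. With $a=P(0)^{-1/2}$ we obtain

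$$\int|K|\,|P|\,(a^2+|x|^2)\le2 . \tag{3.2}$$

*Roots on a line.* The coefficient of $x_1^p$ in $P$ is $\pm1$. There is no term $x_1^{p-1}x_j$ with $j>1$, because $e_1$ is a critical point of $P_p$ on the sphere. There is no term $x_1^{p-1}$, because $P$ is even.

For fixed $x'$, the complex roots $z_1,\dots,z_p$ of $P(\cdot,x')$ therefore sum to zero. The largest has modulus at least $\Delta=|P(0,x')|^{1/p}$. For real $x_1$, the zero sum gives $|x_1|\le\max_j|x_1-z_j|$, and hence $\max_j|x_1-z_j|\ge\Delta/2$.

Let $E$ be the $\delta$-neighbourhood of $\{0,\operatorname{Re}z_1,\dots,\operatorname{Re}z_p\}$. Then

$$|x_1|\ge\delta,\qquad|P(x)|\ge\delta^{p-1}\max\{\delta,\Delta/2\}\qquad(x_1\notin E). \tag{3.3}$$

Put $\lambda=4C_1$. We shall choose $\delta=\delta(x')$ so that

$$|P(x)|(a^2+|x|^2)\ge\lambda\ \text{ for }x_1\notin E,\qquad\int\delta(x')^{2\mu+1}dx'\le C, \tag{3.4}$$

with $C$ depending only on $d,k,\mu$. Given this, apply Lemma 3.1 on almost every line parallel to $e_1$, and integrate over $x'$. By (3.2) and Cauchy–Schwarz,

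$$1\le\int|K|\le\frac{2C_1}{\lambda}+C\|\partial_1^\mu K\|_2\le\frac12+CV_\mu(K)^{1/2},$$

which proves (b).

*Choice of $\delta$ when $(d-1)p<4\mu+2$.* Take $\delta=A(1+|x'|)^{-2/p}$ with a large constant $A$. By (3.3), $|P||x|^2\ge\delta^p(\delta^2+|x'|^2)\ge\lambda$ outside $E$. The integral in (3.4) converges.

*Choice of $\delta$ when $(d-1)p=4\mu+2$.* Fix $\theta\in(0,1)$ so small that

$$\beta=\frac{\theta(2\mu+1)}{p(p-\theta)}<\frac1p .$$

For almost every $x'$, define $\delta$ by $\delta^{p-\theta}\Delta^\theta(a^2+|x'|^2)=2\lambda$. The first part of (3.4) follows from (3.3).

Put $x'=ay$ and $q(y)=P(0,ay)/P(0)$. Then

$$\int\delta^{2\mu+1}dx'=C\,a^{\,d-1-(4\mu+2)/p}\int|q(y)|^{-\beta}(1+|y|^2)^{-(2\mu+1)/(p-\theta)}dy .$$

The exponent of $a$ is zero. Since $q(0)=1$ and $\beta<1/p$, (3.1) bounds the average of $|q|^{-\beta}$ over every ball centred at $0$, uniformly in $q$. Also $(4\mu+2)/(p-\theta)>d-1$. Summing over the unit ball and the dyadic shells outside it proves (3.4). ∎

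For modes, $\mu=1$, the infimum is thus positive precisely for

$$(d,k)=(2,4),\ (2,6),\ (2,8),\ (3,4),\ (4,4).$$

For $\mu=0$ only $(d,k)=(2,4)$ remains. The usual weight is not optimal even there.

**THEOREM 3.3.** *Let $d\ge2$ and let $k\ge4$ be even. Let $K_E$ be the equivalent kernel of the fit of degree $k-1$ with weight $(1-|x|^2)_+$. There is a bounded even weight $w\ge0$ with compact support whose equivalent kernel satisfies $B(K)\le B(K_E)$ and $V_0(K)<V_0(K_E)$. For $(d,k)=(2,4)$, it can be chosen to have the same fourth moments as $K_E$.*

PROOF. By Theorem 3.2(a), only $(d,k)=(2,4)$ needs attention. Use coordinates $(x,y)$, put $r^2=x^2+y^2$, and write $m_{ij}=\int Kx^iy^j$. For $K_E=(6/\pi)(1-r^2)_+(1-2r^2)$ one finds

$$V_0=\frac{24}{5\pi},\qquad m_{40}=m_{04}=3m_{22}=-\frac3{80},\qquad V_0^2|m_{22}|>0.029 .$$

Rescaling the two axes separately preserves $V_0^2|m_{22}|$ and $m_{40}m_{04}/m_{22}^2$. So it suffices to find an equivalent kernel, even in each variable, with these three moments negative and

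$$m_{40}m_{04}=9m_{22}^2,\qquad V_0^2|m_{22}|<0.029 . \tag{3.5}$$

Let $e_I$ be the uniform probability density on $\{x:|x|\in I\}$. Take bounded even functions $\phi_2,\phi_4$ with compact support and $\int\phi_iy^j\,dy=\delta_{ij}$ for $j=0,2,4$. For $v\in[-1,0]$ and small $\eta>0$, put

$$\phi(y)=-\tfrac13\eta^3\phi_2(\eta y)+v\eta^5\phi_4(\eta y).$$

With $\phi^\pm$ its positive and negative parts, define

$$\begin{aligned}K(x,y)={}&\big[(1+\tau)e_{[0,1-\eta]}(x)-\tau e_{[1+\eta,5]}(x)\big]e_{[0,1]}(y)\\&+e_{[1-2\eta,1-\eta]}(x)\phi^+(y)-e_{[1+\eta,1+2\eta]}(x)\phi^-(y).\end{aligned}$$

Then $m_{00}=1$, $m_{02}=0$ and $m_{04}=1/5+v$. Moreover $\int|\phi|=O(\eta^2)$ and $\int|\phi|y^2=O(1)$, and the second line has $L^2$ norm $O(\eta^2)$.

The moment $m_{20}=(1-30\tau)/3+O(\eta)$ is affine in $\tau$. It vanishes at a value $\tau=1/30+O(\eta)$ which is continuous in $v$. For this value, $K$ has order $4$ and is the equivalent kernel of the bounded nonnegative weight $K/(1-x^2)$.

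As $\eta\to0$, uniformly in $v$,

$$m_{40}\to-5,\qquad m_{22}\to-\tfrac13,\qquad V_0\to\tfrac14\big(\tfrac{31}{30}\big)^2+\tfrac1{16}\big(\tfrac1{30}\big)^2<0.268 .$$

For small $\eta$, the intermediate value theorem gives a $v$ near $-2/5$ for which the equation in (3.5) holds. The inequality holds because $0.268^2/3<0.024$. ∎

## 4. The best rate of a fit of given degree.

We return to (1.4). Put $\psi(x)=|x|^2$ in the interior case and $\psi(x)=x_1+|x|^2$ in the boundary case. The next lemma shows that an accurate fit needs many observations in a set where a polynomial is small. Its test function $P\psi$ extends the classical argument for counting the sign changes of a kernel.

**LEMMA 4.1.** *Suppose that some weights make the supremum in (1.4) at most $\epsilon^2$, where $\epsilon$ is sufficiently small. Then there is $P\in\Pi_p$, whose largest coefficient has modulus $1$, such that*

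$$\epsilon^2\sum_{X_i\in S}|X_i|^{2\nu}\ge\frac{\sigma^2}{16},\qquad S=\big\{x\in D:\ |x|\le r_0,\ |P(x)|\psi(x)\le C_2\epsilon|x|^\nu\big\}. \tag{4.1}$$

*Here $r_0=C_3\epsilon^{1/(s-\nu)}$. The constants and the bound on $\epsilon$ depend only on $d,p,s,\nu$.*

PROOF. By Lemma 2.1, the estimate is $\sum\ell_iY_i$, where $\ell_iP(X_i)\ge0$ for a nonzero $P\in\Pi_p$. Normalize $P$ as stated. Separating variance and bias gives

$$\sigma^2\sum\ell_i^2\le\epsilon^2,\qquad\Big|\sum\ell_ig(X_i)-\Lambda g\Big|\le\epsilon\|g\|_s .$$

Take $g=P\psi$. Since $\Lambda g=0$ and $\psi\ge0$ on $D$, for a suitable $C_2$ we have

$$\sum|\ell_i|\,|P(X_i)|\,\psi(X_i)\le C_2\epsilon/4 . \tag{4.2}$$

Next take $g(x)=x_d^\nu\chi(x/r_0)$, where $\chi$ is smooth, is supported in the unit ball, and satisfies $0\le\chi\le1=\chi(0)$. Then $\Lambda g=1$, and $\|g\|_s\le Cr_0^{\nu-s}$ when $r_0\le1$. For large $C_3$ this yields

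$$\sum_{|X_i|\le r_0}|\ell_i||X_i|^\nu\ge1/2 .$$

By (4.2), the points outside $S$ contribute at most $1/4$ to this sum. The Cauchy–Schwarz inequality on $S$ gives (4.1). ∎

**THEOREM 4.2.** *In the regression model of Section 1, let $d\ge2$, $p\ge1$ and $s>\nu$. Consider the interior case with $\nu\in\{0,1\}$ or the boundary case with $\nu=0$, and let $\rho$ be given by (1.5).*

(a) *With probability tending to one, $R_n\le Cn^{-\rho}$.*

(b) *With probability tending to one, $R_n\ge cn^{-\rho}$, unless $\nu=0$ and $(d,p)$ is $(2,2)$ or $(3,1)$. In these two cases $R_n\ge c(n\log n)^{-\rho}$ with probability tending to one.*

(c) *If $f$ is constant, there are a fixed $C^\infty$ function $w\ge0$ with compact support and nonrandom matrices $H_n$ such that the weights $w(H_n^{-1}X_i)$ make the supremum in (1.4) $O_P(n^{-\rho})$. In the interior case with $\nu=0$ and $p\le2$, one may instead take $w$ continuous with compact support and convex upper level sets.*

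PROOF. (a). Let $t$ attain the maximum in (1.5), and put

$$h=n^{-1/(2t+d-1+\gamma(t))},\qquad\delta=h^{\gamma(t)}\le h,\qquad m=n\delta h^{d-1}=h^{-2t}.$$

Use the objects of Section 2 with $M\ge\max\{s,p+2\}$. Let $H=O\operatorname{diag}(\delta,h,\dots,h)$. For $\nu=0$, take $O=I$ and $\kappa=1$. For $\nu=1$, take $\kappa=(\delta^2+h^2)^{1/2}$ and a rotation $O$ such that $H(e_1+e_d)=\kappa e_d$. In both cases

$$\Lambda g=\kappa^{-1}L(g\circ H),\qquad\kappa\asymp h^\nu,$$

and $HD\subset D$ for large $n$.

Let $U_i=H^{-1}X_i$, and let $\xi$ put mass $1/m$ at each $U_i\in D$. For each box $J$ of Lemma 2.3, $\xi(J)$ has mean between $f_0|J|$ and $f_1|J|$ and variance $O(1/m)$. With probability tending to one, the lemma therefore supplies a solution $w\le C$ of (2.1).

Put $w_i=w(U_i)$ if $U_i\in D$, and $w_i=0$ otherwise. The fit is unique for large $n$: at least $cm$ weights are positive, and almost surely no nonzero element of $\Pi_p$ vanishes at $\dim\Pi_p$ design points. By Lemma 2.1 the estimate is $\sum\ell_iY_i$ with $\ell_i=w_iP(U_i)/(\kappa m)$. Hence

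$$\sum|\ell_i|\le Ch^{-\nu},\qquad\sum\ell_i^2\le Ch^{-2\nu}/m=Ch^{2(t-\nu)} . \tag{4.3}$$

For $\|g\|_s\le1$ and $u\in D$, Taylor's formula gives

$$g(Hu)=\sum_{j+|\alpha|<s}c_{j\alpha}\,\delta^jh^{|\alpha|}\,u_1^j(u')^\alpha+O(h^s),\qquad|c_{j\alpha}|\le C.$$

The functional $L$ annihilates the remainder because $s>\nu$. By (2.1), the monomials in $\mathcal V$ cause no bias.

Every other monomial has $j\ge p$ and $j+|\alpha|\ge p+2$, apart from $u_1^{p+1}$ in the boundary case. Its coefficient is thus $O(\delta^ph^2)$, or $O(\delta^{p+1})$ for that exception. By the definition of $\gamma$, these coefficients are $O(h^t)$. It follows from (4.3) that the bias is $O(h^{t-\nu})$. The mean square error is therefore $O(h^{2(t-\nu)})=O(n^{-\rho})$.

(b). Let $\epsilon^2=c_0n^{-\rho}$, or $\epsilon^2=c_0(n\log n)^{-\rho}$ in the two exceptional cases. We show that for small $c_0$, with probability tending to one, (4.1) fails for every $P$.

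*Volumes.* Suppose that $Q\in\Pi_q$ has largest coefficient of modulus $1$ and that $r\le1$. Equivalence of norms gives $\sup_{|x|\le r}|Q|\ge cr^q$. By (3.1),

$$|\{|x|\le r:|Q(x)|\le\tau\}|\le Cr^{d-1}\tau^{1/q}.$$

On $S_r=S\cap\{r/2<|x|\le r\}$ we have $|P|\le C\epsilon r^{\nu-2}$. In the boundary case we also have $|x_1P|\le C\epsilon$. Therefore $r^{2\nu}|S_r|\le C\Phi(r)$, where

$$\Phi(r)=r^{d-1+2\nu}\min\big\{r,\ (\epsilon r^{\nu-2})^{1/p},\ \epsilon^{1/(p+1)}\big\},$$

and the last entry is omitted in the interior case.

Every $r\in(0,\epsilon^{1/(s-\nu)}]$ equals $\epsilon^{1/(t-\nu)}$ for some $t\in(\nu,s]$. For this $t$,

$$\epsilon^2\Phi(r)=r^{2t+d-1+\gamma(t)}=\epsilon^{2/\rho(t)}\le\epsilon^{2/\rho}. \tag{4.4}$$

Up to a constant, the bound extends to $r\le r_0$.

The function $\Phi$ consists of at most three powers of $r$. Their exponents are among $d+2\nu$, $d-1$ and $d-1+2\nu-(2-\nu)/p$. None is zero unless $\nu=0$ and $(d-1)p=2$, which gives the exceptional cases.

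Sum over the $O(\log n)$ radii $r=2^{-j}r_0\ge1/n$, $j\ge0$. Outside the exceptional cases the sums over the pieces are geometric, so $\sum_r\Phi(r)\le C\sup_{r\le r_0}\Phi(r)$. In the exceptional cases this holds with an extra factor $\log n$. By (4.4) and the choice of $\epsilon$, in all cases

$$n\epsilon^2\sum_r\Phi(r)\le Cc_0^{1/\rho}. \tag{4.5}$$

*Counts.* As $P$, $r$ and $\epsilon$ vary, the sets $S_r$ are defined by a bounded number of polynomial inequalities of bounded degree. They form a Vapnik–Chervonenkis class, so their shatter coefficients $\mathbb S(n)$ grow polynomially.

Let $F_n$ and $F$ be the empirical and true design distributions. The relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) states that, with probability at least $1-4\mathbb S(2n)e^{-n\tau^2/4}$,

$$F_n(A)-F(A)\le\tau F_n(A)^{1/2}\qquad\text{for all }A\text{ in the class.}$$

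Take $\tau^2=C(\log n)/n$. With probability tending to one, every $S_r$ then contains at most $2nf_1|S_r|+C\log n$ design points. Since $d\ge2$, the ball $|x|\le1/n$ contains no design point with probability tending to one.

On these events, (4.5) gives, uniformly in $P$,

$$\epsilon^2\sum_{X_i\in S}|X_i|^{2\nu}\le Cc_0^{1/\rho}+C\epsilon^2\log^2n .$$

For small $c_0$ and large $n$ this is less than $\sigma^2/16$. By Lemma 4.1, $R_n\ge\epsilon^2$.

(c). Let $w$ solve (2.1) for Lebesgue measure, as constructed after Lemma 2.3 or in Lemma 2.4. Take $H$ as in (a) and $w_i=w(U_i)$. For every polynomial $Q$, Chebyshev's inequality gives

$$m^{-1}\sum w_iQ(U_i)=f\int wQ\,du+O_P(m^{-1/2}).$$

The limiting Gram matrix on $\Pi_p$ is positive definite. So the fit is unique with probability tending to one, and its polynomial in Lemma 2.1 is $P/f+O_P(m^{-1/2})$.

Thus (4.3) holds with $O_P$ bounds, and the finitely many equations (2.1) hold with errors $O_P(m^{-1/2})=O_P(h^t)$. These errors add $O_P(h^{t-\nu})$ to the bias found in (a), uniformly in $g$. ∎

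For $\nu=0$ and large $t$, formula (1.5) reads

$$\rho(t)=\frac2{2+1/p+(d-1-2/p)/t}.$$

So the exponent keeps increasing with the smoothness exactly when $(d-1)p>2$. With $p=k-2$, this is the condition of Theorem 3.2(a) for $\mu=0$.

Table 1 gives some values. The column "classical" is the usual exponent $2k/(2k+d)$ for a spherical weight and smooth $g$ and $f$. There $k=p+2$ for even $p$ in the interior, and $k=p+1$ otherwise.

TABLE 1
*Exponents $\rho$ of the best mean square error for estimating $g(0)$.*

| Location | $p$ | $d$ | Classical | $s=4$ | $s=8$ | $s\to\infty$ |
|---|---|---|---|---|---|---|
| interior | 1 | 2 | 2/3 | 3/4 | 3/4 | 3/4 |
| interior | 1 | 5 | 4/9 | 4/7 | 8/13 | 2/3 |
| interior | 1 | 10 | 2/7 | 8/19 | 16/31 | 2/3 |
| interior | 2 | 5 | 8/13 | 8/13 | 16/23 | 4/5 |
| interior | 2 | 10 | 4/9 | 4/9 | 4/7 | 4/5 |
| boundary | 1 | 2 | 2/3 | 8/11 | 8/11 | 8/11 |
| boundary | 2 | 5 | 6/11 | 3/5 | 16/23 | 4/5 |

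When $\gamma(s)>1$, these rates are slower than Stone's minimax rate, which a fit of higher degree attains. The results are asymptotic, and we make no claim about small samples. We have not closed the logarithmic gap in Theorem 4.2(b), nor determined the values of the positive infima in Theorem 3.2(b) or whether they are attained.
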